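# When Is Strong Branching Optimal, and Which Graph Neural Networks Match It?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks (GNNs) are trained to imitate strong branching (SB) because SB is believed to build nearly the smallest branch-and-bound trees. Chen, Liu, Chen, Wang and Yin showed that message-passing GNNs (MP-GNNs) cannot always represent SB scores, while second-order folklore GNNs (2-FGNNs) can. This paper determines what the belief and the separation mean for tree size. We classify all MILP families generated by finitely many types of finite-domain constraints and costs, with arbitrary variable fixings and the standard local relaxation. In every family, either SB solves all instances with $O(n)$ nodes, or every variable branching rule needs $2^{\Omega(n)}$ nodes. A second dichotomy separates the NP-hard families: either SB raises the dual bound by any attainable amount $g$ with $n^{O(g)}$ nodes, or every rule needs $2^{\Omega(n)}$ nodes to raise it at all. The guarantees of SB are attained by 2-FGNNs. In contrast, MP-GNN policies need $2^{\Omega(n)}$ nodes to make any progress in every family whose relaxation is not already exact. All lower bounds are worst-case and unconditional.

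## 1. Introduction

A mixed-integer linear program (MILP) is usually solved by branch-and-bound (BnB). The algorithm splits the problem until the linear programming (LP) bound of every piece certifies optimality. The number of pieces depends heavily on the choice of branching variables.

**Strong branching (SB)** tries each fractional variable, solves the two child LPs, and picks the variable that improves the bound most. It is the usual expert for learning to branch [11]. Yet Dey, Dubey, Molinaro and Shah [10] found formulations on which it is exponentially suboptimal. They also proved a guarantee for vertex cover, and asked how SB compares with the best tree on other classes of instances.

**Graph neural networks (GNNs)** are the usual learners. Chen, Liu, Chen, Wang and Yin [7] gave two vertex cover instances with different SB scores that no MP-GNN distinguishes. They also proved that 2-FGNNs approximate SB scores on any distribution. These results concern scores. A network that misses the scores might still build small trees, and one that matches them might be copying a poor expert. This leads to the following question:

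> *On which problem families can any branching strategy build small trees, and on which of those do SB, MP-GNNs and 2-FGNNs succeed?* (1.1)

**Related works and contributions.** Zhou, Wang and Li [21] showed that node-anchored subgraph GNNs already represent SB scores. Cheng and Basu [8] constructed instances on which small score errors enlarge the tree exponentially. Iwata, Wahlström and Yoshida [12] designed efficient LP-branching algorithms for problems with suitable half-integral relaxations.

For valued constraint satisfaction problems, the power of the basic LP [14] and of the Sherali–Adams and Lasserre hierarchies [18, 19] is known. So is the connection between the basic LP and the Weisfeiler–Leman test [2, 6]. These classifications do not determine tree sizes. SB probes only fractional variables, one at a time. In the other direction, vertex cover on a clique has a linear-size tree but needs linearly many Sherali–Adams levels.

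We answer (1.1) for every family defined by finitely many constraint and cost types.

- **SB is efficient whenever any rule is.** If some rule solves a family with subexponential trees, SB solves it with linear trees (Theorem 4.3).
- **The same holds for closing a bounded gap.** If some rule can always improve an inexact root bound with a subexponential tree, SB closes every gap $g$ with $n^{O(g)}$ nodes (Theorem 4.4). For binary problems the bound is $2^{O(g)}n$ (Theorem 4.5). This extends the fixed-parameter guarantee of [10] to every binary family on which any rule has one.
- **MP-GNNs are efficient only when the root LP is exact** (Theorem 4.6), whereas 2-FGNNs inherit all the guarantees of SB (Proposition 4.7).

To our knowledge, these are the first results showing that a standard branching rule is efficient on every family on which some rule is. The proofs use four published theorems on constraint satisfaction, stated in Appendix A.

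## 2. Preliminaries and problem setup

Fix a finite set $D$ with $d=|D|\ge2$. A *cost function* is a map $\phi:D^r\to\mathbb Z\cup\{\infty\}$, and $\operatorname{dom}\phi$ is the set where it is finite. Infinite values express hard constraints.

**Definition 2.1 (Family and instance).** A *family* $\Gamma$ is a finite set of cost functions. An *instance* $I$ of $\Gamma$ consists of:

- $n$ decision variables $v$, each with a list $L_v\subseteq D$ of allowed values;
- a finite multiset of *terms* $C$, each applying some $\phi_C\in\Gamma$ to variables $(v_{C,1},\dots,v_{C,r})$, which need not be distinct.

We write $\mathrm{OPT}(I)$ for the minimum of the sum of the terms. When it is finite, $\mathrm{Sol}(I)\subseteq D^n$ is the set of optimal assignments.

Repeating terms gives arbitrary positive integer weights. Lists make each family closed under branching.

**MILP formulation.** We use binary variables $x_v(a)$, with upper bound $0$ when $a\notin L_v$, and continuous variables $y_C(t)\ge0$ for $t\in\operatorname{dom}\phi_C$:

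$$
\min\ \sum_{C,t}\phi_C(t)\,y_C(t)\quad\text{s.t.}\quad \sum_a x_v(a)=1\ \ \forall v,\qquad \sum_{t:\,t_i=a}y_C(t)=x_{v_{C,i}}(a)\ \ \forall C,i,a. \tag{2.1}
$$

The relaxation convexifies each term separately. For clauses and for set covering, packing and partitioning rows, eliminating $y$ gives the textbook LP.

Let $P(I)$ be the relaxed polytope, $\mathrm{LP}(I)$ its optimal value and $P^*(I)$ its optimal face. An infeasible LP has value $\infty$. We assume that root LPs are feasible and put $\mathrm{gap}(I)=\mathrm{OPT}(I)-\mathrm{LP}(I)\in[0,\infty]$.

A point $z=(x,y)\in P(I)$ is a collection of probability distributions. Let $S_v$ and $S_C$ be the unions of the supports of $x_v$ and $y_C$ over $P^*(I)$. These are the supports of any relative interior point $z^*$ of $P^*(I)$. We often use the following fact:

$$
z\in P(I)\text{ is optimal if and only if it is supported in the sets }S_v,\ S_C. \tag{2.2}
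$$

Indeed, if $z$ is so supported, then $z^*+\varepsilon(z^*-z)\in P(I)$ for small $\varepsilon>0$. Hence $z$ costs no more than $z^*$.

**GNNs.** We use the architectures of [7, Section 2]. The MILP-graph has a vertex for each row and each column, and an edge for each nonzero coefficient. Right-hand sides, costs, bounds and types are vertex features. An MP-GNN repeatedly updates each vertex from its own state and a sum of messages, each depending on a neighbor's state and the edge weight. Its output at a column depends on that column's final state and on global sums of states. A 2-FGNN updates states attached to pairs of vertices.

## 3. Measuring branching strategies by tree size

Branching on $x_v(a)$ replaces $L_v$ by $L_v\cap\{a\}$ in the up child and by $L_v\setminus\{a\}$ in the down child. The *gains* $\Delta^+,\Delta^-\in[0,\infty]$ are the resulting increases in LP value.

**Definition 3.1 (Strong branching).** The *candidates* at a node are the binary variables that are fractional at a relative interior optimum. Thus they are the $x_v(a)$ with $a\in S_v$ and $|S_v|\ge2$. SB selects a candidate maximizing $\Delta^-\Delta^+$, where the score is $\infty$ if a child is infeasible. Ties are broken by larger $\Delta^-+\Delta^+$, and then arbitrarily.

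A *GNN policy* selects uniformly among the candidates with the largest network output on the current node's graph.

**Definition 3.2 (Closing a gap).** The *dual bound* of a tree is the least LP value of its leaves. For $0<g\le\mathrm{gap}(I)$, a tree *closes the gap $g$* if its dual bound is at least $\mathrm{LP}(I)+g$. A rule builds such a tree by branching at every node whose LP value is below this target.

This measure follows [17]. Taking $g=\mathrm{gap}(I)$ gives a proof of optimality or infeasibility. Two facts about these trees will be used throughout:

- Every internal node $I'$ satisfies $\mathrm{LP}(I')<\mathrm{OPT}(I')$.
- Branching on a candidate shrinks a list without emptying it, so the depth is at most $h:=n(d-1)$.

Lower bounds stated for "every tree" allow branching on any binary variable, fractional or not.

**Remark: the choice of LP optimum.** Interior point methods converge to a relative interior optimum, whereas [7] uses the minimum-norm optimum. For $d=2$, Theorem 4.5 shows that the choice does not matter.

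## 4. Main results

### 4.1. SB solves a family efficiently whenever any rule does

An operation $f:D^k\to D$ *preserves* a relation $R\subseteq D^r$ if applying it coordinatewise to any $k$ tuples of $R$ gives a tuple of $R$. It is a *weak near-unanimity* (WNU) operation if, for all $a,b\in D$,

$$
f(a,\dots,a)=a,\qquad f(b,a,\dots,a)=f(a,b,a,\dots,a)=\dots=f(a,\dots,a,b).
$$

**Definition 4.1.** A set of relations that contains all nonempty subsets of $D$ has *bounded width* if, for every $k\ge3$, some $k$-ary WNU operation preserves all its members.

This is the standard algebraic condition for solvability by local consistency [4]. On $\{0,1\}$, it holds for any set of relations preserved by majority.

**Definition 4.2.** Let $\mathrm{Sol}(\Gamma)$ consist of the relations $\mathrm{Sol}(I)$ over all feasible instances. Let $\mathrm{Face}(\Gamma)$ consist of the nonempty subsets of $D$ and the relations $S_C$ over all instances with feasible LP. The family $\Gamma$ is

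- *LP-exact* if $\mathrm{LP}(I)=\mathrm{OPT}(I)$ for all instances;
- *solution-tractable* if $\mathrm{Sol}(\Gamma)$ has bounded width;
- *face-tractable* if $\mathrm{Face}(\Gamma)$ has bounded width.

One-variable instances show that $\mathrm{Sol}(\Gamma)$ contains all nonempty subsets of $D$. Each of the three properties implies the next, by Theorem 4.3(b) and Corollary A.6.

**Theorem 4.3.** *Let $\Gamma$ be any family.*

*(a) If $\Gamma$ is solution-tractable, SB closes the whole gap of every instance with at most $2n(d-1)+1$ nodes.*

*(b) Otherwise there is $c>0$ such that, for infinitely many $n$, some instance requires at least $2^{cn}$ nodes in every tree that closes its whole gap.*

For pure feasibility problems, part (a) follows quickly from Kozik's theorem on singleton arc consistency [15]. With costs, the difficulty is that SB sees only the optimal face. Appendix C proves that whenever a gap remains, some candidate has an *infeasible* child.

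### 4.2. SB closes bounded gaps efficiently whenever any rule does

**Theorem 4.4.** *Let $\Gamma$ be any family.*

*(a) If $\Gamma$ is face-tractable, there is a positive integer $N=N(\Gamma)$ such that, for every instance and every finite $0<g\le\mathrm{gap}(I)$, SB closes the gap $g$ with at most $2\,(n(d-1)+1)^{\lceil Ng\rceil}$ nodes.*

*(b) Otherwise there is $c>0$ such that, for infinitely many $n$, some instance has $\mathrm{gap}(I)\ge1$ and every tree with fewer than $2^{cn}$ nodes has dual bound exactly $\mathrm{LP}(I)$.*

Part (a) rests on two facts, proved in Appendix B. Some candidate always has a positive gain, and every positive gain is at least $1/N$. Neither fact depends on the weights or the number of terms.

**Theorem 4.5.** *Let $d=2$. Take the candidates from an arbitrary LP optimum at each node, and maximize the product score with arbitrary ties. Then Theorem 4.3(a) still holds, and Theorem 4.4(a) holds with the bound $2n\cdot2^{\lceil Ng\rceil}+1$.*

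In particular, this covers the SB score of [7].

### 4.3. MP-GNNs fail on every family that needs branching

**Theorem 4.6.** *Suppose $\Gamma$ is not LP-exact. There are instances $G_M$, $M\ge1$, with $\Theta(M)$ variables and terms and with positive gap, such that:*

*(a) a tree of size independent of $M$ closes the whole gap;*

*(b) every MP-GNN policy needs at least $2^M/(M+1)$ nodes in expectation to close any positive gap.*

*The network may have any depth and width and may depend on $M$. The result also holds when candidates come from the minimum-norm optimum.*

Thus the obstruction found in [7] for vertex cover occurs in every inexact family, and it always costs exponentially many nodes. The theorem applies however the network is trained, including by reinforcement learning on tree size.

### 4.4. 2-FGNNs attain the guarantees of SB

**Proposition 4.7.** *For every family and every size of the MILP (2.1), there is a 2-FGNN whose policy makes an SB choice at every node of every instance of that size.*

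This is a consequence of [7], explained in Appendix E. Hence GNNs of order higher than two are efficient on no additional family, in the sense of either dichotomy.

The table summarizes the worst-case tree sizes. "Stalls" means that $2^{\Omega(n)}$ nodes are needed to improve the root bound at all.

| Family | Best rule | SB and 2-FGNN | MP-GNN |
|---|---|---|---|
| LP-exact | $1$ | $1$ | $1$ |
| Solution-tractable, not exact | $O(n)$ | $O(n)$ | stalls |
| Face-tractable only | $n^{O(g)}$; whole gap $2^{\Theta(n)}$ | $n^{O(g)}$; whole gap $2^{\Theta(n)}$ | stalls |
| Not face-tractable | stalls | stalls | stalls |

All four rows occur:

1. Minimum cut is LP-exact.
2. For 2-SAT, solution sets are preserved by majority, and an odd cycle of disequalities has a gap.
3. Vertex cover and maximum cut are face-tractable, since majority preserves every Boolean relation of arity two. Their optima on a triangle form the relations "exactly two of three" and "not all equal", which admit no WNU operation.
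4. Set cover with three variables per row is not face-tractable. A single row with unit costs has $S_C=\{100,010,001\}$.

### 4.5. Practical insights of the theoretical results

**Child LPs can be avoided.** The proof of Lemma B.1 finds a candidate $x_v(a)$ for which fixing $v=a$ and propagating within the supports $S_C$ gives a contradiction. Branching on any such candidate achieves the bound of Theorem 4.4(a). This gives an imitation target that needs one LP per node and is otherwise combinatorial.

**The optimal value need not be known.** Consider a feasible instance of a face-tractable family, and run SB with best-bound search and depth-first ties. The nodes with LP value below $\mathrm{OPT}(I)$ are the internal nodes of the tree $T$ that closes the whole gap.

Now consider nodes with LP value exactly $\mathrm{OPT}(I)$. If such a node contains no optimal assignment, Lemma B.1 shows that at most one child keeps this value. It therefore causes at most $h$ branchings. If it contains an optimal assignment, the search reaches one within $h$ levels, exploring at most one failed sibling per level. Finding and certifying an optimum thus takes $O(h|T|+h^2)$ nodes.

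## 5. Conclusion

Among families defined by constraint and cost types, SB is efficient exactly when some variable branching rule is. Second-order GNNs match it, and MP-GNNs do so only when the relaxation is exact.

The results are worst-case statements about formulation (2.1) with terms of bounded arity. They do not assert that SB is near-optimal on each instance, and they do not cover cutting planes or general disjunctions. Theorem 4.6 concerns networks without random features or memory across nodes. Proposition 4.7 gives no bound on network size. Extending the classification to long rows, such as knapsack constraints, is a natural next problem.

## Appendix A. Tools

### A.1. Results from constraint satisfaction

An operation is *cyclic* if it is invariant under rotation of its arguments. It is *conservative* if it always returns one of its arguments, or equivalently if it preserves every subset of $D$.

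A distribution $\omega$ on $p$-ary operations *improves* $\phi:D^r\to\mathbb Q\cup\{\infty\}$ if

$$
\mathbb E_{f\sim\omega}\,\phi(f(t^1,\dots,t^p))\le\frac1p\sum_{l=1}^p\phi(t^l)\qquad\text{for all }t^1,\dots,t^p\in\operatorname{dom}\phi .
$$

The functions improved by $\omega$ are closed under sums, positive scaling, adding constants and minimizing over variables. An *$\omega$-instance* is an instance whose terms take values in $\mathbb Q\cup\{\infty\}$ and are improved by $\omega$.

A *CSP over $\mathcal R$* asks for an assignment satisfying constraints whose relations belong to $\mathcal R$. Below, $\mathcal R$ always contains all nonempty subsets of $D$.

**Theorem A.1 (Barto–Kozik [3]).** *If a WNU operation preserves $\mathcal R$, then for every prime $p>d$ a cyclic operation of arity $p$ preserves $\mathcal R$.*

**Theorem A.2 (Kozik [15]).** *Let $\mathcal R$ have bounded width. Consider a CSP with nonempty domains $S_v$ and relations $S_C\in\mathcal R$. Suppose that for each $v$ and $a\in S_v$ there are nonempty sets $T_u\subseteq S_u$ and $T_C\subseteq S_C$ such that $T_v=\{a\}$ and the $i$-th projection of $T_C$ is $T_{v_{C,i}}$ for all $C,i$. Then the CSP has a solution.*

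**Theorem A.3 (Kolmogorov–Krokhin–Rolínek [13]).** *Let $\omega$ be supported on conservative cyclic operations of arity $p\ge2$. Let $I$ be a feasible $\omega$-instance in which every value of every list occurs in some feasible assignment. Then $\mathrm{LP}(I)=\mathrm{OPT}(I)$.*

In Theorems A.2 and A.3, repeated variables in a term can be replaced by fresh copies tied by equality constraints. This affects neither the hypotheses nor the conclusions.

A *level-$k$ system* for a CSP consists of distributions $\mu_U$ on $D^U$, for all variable sets with $|U|\le k$. They must agree under marginalization, and $\mu_U$ must be supported on assignments that satisfy all constraints within $U$.

**Theorem A.4 (Thapper–Živný [19, Theorem 2]; see also [1]).** *If a finite $\mathcal R$ does not have bounded width, there is $c>0$ such that, for infinitely many $n$, some unsatisfiable $n$-variable CSP over $\mathcal R$ has a level-$\lfloor cn\rfloor$ system.*

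The result is stated there for Lasserre solutions, which yield such systems.

Operations also act on LP points. Given $z^1,\dots,z^p\in P(I)$, define $f(z^1,\dots,z^p)$ as follows: at each variable and each term, sample independently from the $p$ distributions and take the law of $f$ applied to the samples. The equations in (2.1) remain valid.

### A.2. Covers

The next construction is a version of the graph-cover description of LP solutions [20, 6].

**Lemma A.5.** *Let $z^1,\dots,z^k\in P(I)$ be rational. There are a finite set $\Theta$ of size $q$ and an instance $\tilde I$, with variables $(v,\theta)$ and terms $(C,\theta)$ for $\theta\in\Theta$, such that:*

*(a) $(v,\theta)$ has list $L_v$, and $(C,\theta)$ has cost function $\phi_C$. The $i$-th variable of $(C,\theta)$ is $(v_{C,i},\pi_{C,i}\theta)$, where $\pi_{C,i}$ is a permutation of $\Theta$.*

*(b) Averaging a point of $P(\tilde I)$ over $\theta$ gives a point of $P(I)$ with $1/q$ times its cost.*

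*(c) For each $l$, there is a random feasible assignment of $\tilde I$ with law $x^l_v$ at every $(v,\theta)$ and law $y_C^l$ at every $(C,\theta)$.*

*Proof.* Let $Q$ be a common denominator. Choose maps $\sigma_v^l:[Q]\to D$ and $\tau_C^l:[Q]\to\operatorname{dom}\phi_C$ that send the uniform distribution to $x_v^l$ and $y_C^l$. By (2.1), there are permutations $\pi^l_{C,i}$ of $[Q]$ with

$$
\sigma^l_{v_{C,i}}\big(\pi^l_{C,i}(m)\big)=\tau^l_C(m)_i\qquad\text{for all }m\in[Q].
$$

Let $\Theta=\mathrm{Sym}(Q)^k$ and $\pi_{C,i}\theta=(\pi^l_{C,i}\circ\theta_l)_{l\le k}$. This defines $\tilde I$ as in (a). Part (b) holds because each $\pi_{C,i}$ is a bijection.

For (c), the assignment $(v,\theta)\mapsto\sigma^l_v(\theta_l(m))$ gives the term $(C,\theta)$ the tuple $\tau^l_C(\theta_l(m))$. Choose $m$ uniformly. ∎

Call a feasible instance *tight* if its gap is zero.

**Corollary A.6.** *If $\mathrm{LP}(I)<\infty$, then $I$ has a tight cover $J$ as in Lemma A.5 such that the optimal assignments of $J$ take exactly the values $S_v$ at each $(v,\theta)$ and the tuples $S_C$ at each $(C,\theta)$. These sets are also the optimal LP supports of $J$. In particular, solution-tractable families are face-tractable.*

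*Proof.* Apply Lemma A.5 to a rational relative interior point of $P^*(I)$. By (b), $\mathrm{LP}(J)\ge q\,\mathrm{LP}(I)$. The random assignment in (c) has expected cost $q\,\mathrm{LP}(I)$, so all its outcomes are optimal and $J$ is tight. These outcomes realize all of $S_v$ and $S_C$. By (b), no optimal LP point of $J$ uses anything else.

Each $S_C$ is thus a coordinate projection of $\mathrm{Sol}(J)$. Every operation preserving $\mathrm{Sol}(\Gamma)$ therefore preserves $\mathrm{Face}(\Gamma)$. ∎

## Appendix B. Proof of Theorem 4.4(a)

Throughout this appendix, $\Gamma$ is face-tractable.

**Lemma B.1.** *If $\mathrm{LP}(I)<\mathrm{OPT}(I)$, some candidate has $\Delta^+>0$.*

*Proof.* Suppose not. Then for each $v$ and $a\in S_v$, some point of $P^*(I)$ has $x_v(a)=1$; this is automatic when $|S_v|=1$. The supports of that point are sets $T_u,T_C$ as in Theorem A.2. Hence some assignment satisfies all the sets $S_v$ and relations $S_C$. By (2.2) it costs $\mathrm{LP}(I)$, a contradiction. ∎

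We recall the idea of bounding denominators by cyclic operations and Brouwer's theorem from talks by Z. Brady on rounding LP solutions. We claim no novelty for that idea, and give a full proof of the version needed here.

**Lemma B.2.** *There is a positive integer $N$ such that every finite LP value of an instance of $\Gamma$ lies in $\frac1N\mathbb Z$.*

*Proof.* By Theorem A.1, fix a cyclic operation $f$ of prime arity $p$ that preserves $\mathrm{Face}(\Gamma)$. It is conservative. Let $X=D^r$, where $r$ is an arity occurring in $\Gamma$. For $t\in X$, define a homogeneous polynomial in $\mu\in\mathbb C^X$ by

$$
\Phi_t(\mu)=\sum_{f(t^1,\dots,t^p)=t}\mu_{t^1}\cdots\mu_{t^p}.
$$

Nonconstant sequences $(t^1,\dots,t^p)$ fall into rotation orbits of size $p$. Both the monomial and the value of $f$ are constant on each orbit. Since $f(t,\dots,t)=t$, we obtain

$$
\Phi_t(\mu)\equiv\mu_t^p\pmod p .
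$$

The resultant of the forms $\Phi_t$ is an integer polynomial in their coefficients, and it equals $1$ for the forms $\mu_t^p$ [9, Chapter 3]. It is therefore congruent to $1$ modulo $p$, and hence nonzero. So the $\Phi_t$ have no common nonzero root in $\mathbb C^X$.

It follows that the projective variety defined by $\Phi_t(\mu)=\mu_t\lambda^{p-1}$, $t\in X$, misses the hyperplane $\lambda=0$. A projective variety that misses a hyperplane is finite. Thus $\Phi$ has finitely many fixed points. Let $E\subset\mathbb R$ be the finite set of coordinates of its real fixed points, over all arities $r$ in $\Gamma$.

Now let $\mathrm{LP}(I)$ be finite. Since $f$ preserves all $S_v$ and $S_C$, (2.2) shows that $z\mapsto f(z,\dots,z)$ maps $P^*(I)$ continuously into itself. Brouwer's theorem gives a fixed point $(x,y)$. Each $y_C$ is a fixed point of $\Phi$, so its coordinates lie in $E$.

Costs are integers, so $\mathrm{LP}(I)$ belongs to the additive group $\langle E\rangle$ generated by $E$. It is also rational. The group $\langle E\rangle\cap\mathbb Q$ is a subgroup of a finitely generated abelian group, so it is finitely generated. It therefore lies in $\frac1N\mathbb Z$ for some $N$ depending only on $\Gamma$. ∎

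*Proof of Theorem 4.4(a).* By Lemma B.1 and Definition 3.1, the variable selected at each internal node has a positive gain on at least one side. Mark one such edge. By Lemma B.2, its gain is at least $1/N$.

A root-to-leaf path therefore contains at most $K=\lceil Ng\rceil$ marked edges. A leaf is determined by the set of depths at which its path takes marked edges. Hence there are at most $\sum_{i\le K}\binom hi\le(h+1)^K$ leaves, and fewer than twice as many nodes. ∎

## Appendix C. Proofs of Theorems 4.3(a) and 4.5

### C.1. A distribution that improves all costs

The following standard duality argument is in the spirit of [16, 18].

**Lemma C.1.** *If $\Gamma$ is solution-tractable, some distribution $\omega$ on conservative cyclic operations of an arity $p\ge2$ improves every $\phi\in\Gamma$.*

*Proof.* By Theorem A.1, let $\kappa$ be a cyclic operation of prime arity $p$ that preserves $\mathrm{Sol}(\Gamma)$. Let $\mathcal O$ be the set of conservative cyclic $p$-ary operations that preserve every $\operatorname{dom}\phi$. For $f\in\mathcal O$ and $\tau=(\phi;t^1,\dots,t^p)$ with $\phi\in\Gamma$ and $t^l\in\operatorname{dom}\phi$, put

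$$
e_f(\tau)=\phi(f(t^1,\dots,t^p))-\frac1p\sum_l\phi(t^l).
$$

Suppose $\omega$ does not exist. By LP duality, there are weights $w(\tau)\ge0$ with $\langle w,e_f\rangle>0$ for all $f\in\mathcal O$; this is vacuous if $\mathcal O$ is empty. The inequalities are strict, so we may take the weights to be positive integers. Each $e_f$ is invariant under rotating $(t^1,\dots,t^p)$, so we may take $w$ to be invariant too.

Build an instance whose variables are the tuples $s\in D^p$, with lists $\{s_1,\dots,s_p\}$. For each $\tau$, include $w(\tau)$ copies of the term $\phi$ whose $i$-th variable is $(t^1_i,\dots,t^p_i)$. The feasible assignments are exactly the conservative operations $f$ that preserve every $\operatorname{dom}\phi$. The cost of $f$ is $\sum_\tau w(\tau)\phi(f(t^1,\dots,t^p))$. The $p$ coordinate projections are feasible.

Take an optimal $f$, and let $f_0,\dots,f_{p-1}$ be obtained by rotating its arguments. They are optimal because $w$ is invariant. Hence $\bar f=\kappa(f_0,\dots,f_{p-1})$ is optimal. It is also cyclic, so $\bar f\in\mathcal O$. Its cost is at most the average cost of the projections. This says $\langle w,e_{\bar f}\rangle\le0$, a contradiction. ∎

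### C.2. Eliminating finite gains simultaneously

Fix this $\omega$. For an $\omega$-instance $I$ with feasible LP, let $\gamma_v(a)\in[0,\infty]$ be the increase in LP value caused by imposing $x_v(a)=1$.

If $z^1,\dots,z^p\in P(I)$ and $f\sim\omega$, then $f(z^1,\dots,z^p)\in P(I)$, and its expected cost is at most the average cost of the $z^l$. If $z^l$ fixes $v$ to $a_l$ for each $l$, the new point fixes $v$ to $f(a_1,\dots,a_p)$. Therefore

$$
\omega\text{ improves }\gamma_v. \tag{C.1}
$$

The next lemma is the main step. Its proof finds a set on which $\omega$ also improves $-\gamma_v$, and then uses $-\gamma_v$ as a cost.

**Lemma C.2.** *Let $U$ be a set of variables such that $\gamma_v$ is finite on $S_v$ for every $v\in U$. Then there is $(x,y)\in P^*(I)$ such that $\gamma_v$ vanishes on the support of $x_v$ for every $v\in U$.*

*Proof.* Choose a rational $z=(x,y)\in P^*(I)$ that minimizes $\sum_{v\in U}\mathbb E_{x_v}\gamma_v$. The point $z'=\mathbb E_{f\sim\omega}f(z,\dots,z)$ also lies in $P^*(I)$. By (C.1), $\mathbb E_{x'_v}\gamma_v\le\mathbb E_{x_v}\gamma_v$ for each $v\in U$. Minimality forces equality for each of them.

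Fix $v\in U$, and let $B$ be the support of $x_v$. Every tuple of $B^p$ has positive probability under $x_v^{\otimes p}$. Hence

$$
\mathbb E_{f\sim\omega}\,\gamma_v(f(a_1,\dots,a_p))=\frac1p\sum_l\gamma_v(a_l)\qquad\text{for all }a_1,\dots,a_p\in B.
$$

Let $\eta$ equal $-\gamma_v$ on $B$ and $\infty$ elsewhere. The operations are conservative, so $\omega$ improves $\eta$.

For each $a\in B$, choose a rational $z^a\in P(I)$ that fixes $v$ to $a$ and costs $\mathrm{LP}(I)+\gamma_v(a)$. Apply Lemma A.5 to $z$ and all the $z^a$. For $s\in D^\Theta$, define

$$
\psi(s)=\frac1q\min\big\{\text{cost of }\sigma:\ \sigma\text{ feasible for }\tilde I,\ \sigma(v,\theta)=s_\theta\ \ \forall\theta\big\}-\mathrm{LP}(I),
$$

where an empty minimum is $\infty$. By the closure properties in Section A.1, $\omega$ improves $\psi$. For $a\in B$ we have $\psi(a,\dots,a)=\gamma_v(a)$. Here "$\ge$" follows from Lemma A.5(b), and "$\le$" follows from Lemma A.5(c) applied to $z^a$.

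Form an $\omega$-instance $K$ with variables $u_\theta$, $\theta\in\Theta$, each with list $B$. Its terms are equality constraints between all the variables, the term $\psi((u_\theta)_\theta)$, and one term $\eta(u_{\theta_0})$. The feasible assignments are the constants $a\in B$, and each costs zero. By Theorem A.3, $\mathrm{LP}(K)=0$.

Now construct a point of $P(K)$. Give each $u_\theta$ the law $x_v$, and give the equality terms diagonal laws. Give the $\psi$-term the law of $(\sigma(v,\theta))_\theta$, where $\sigma$ is the random assignment for $z$ from Lemma A.5(c). Since $\sigma$ has expected cost $q\,\mathrm{LP}(I)$, the $\psi$-term contributes at most zero. Therefore

$$
0=\mathrm{LP}(K)\le-\mathbb E_{x_v}\gamma_v .
$$

As $\gamma_v\ge0$, it vanishes on $B$. ∎

**Proposition C.3.** *Let $\Gamma$ be solution-tractable. If $\mathrm{LP}(I)<\mathrm{OPT}(I)$, some candidate has an infeasible up child.*

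*Proof.* Assume that $\mathrm{LP}(I)$ is finite and that every candidate has a feasible up child. We show that $I$ is tight.

Set $I_0=I$. Write $\gamma^k_v$ and $S^k_v$ for the gain functions and optimal supports of $I_k$. Obtain $I_{k+1}$ from $I_k$ by adding the unary term $\gamma_v^k$ at every variable $v$. By (C.1), these are $\omega$-instances. We claim that for all $k$,

$$
\mathrm{LP}(I_k)=\mathrm{LP}(I),\qquad \gamma^k_v\text{ is finite on }S^k_v\text{ for all }v. \tag{C.2}
$$

This holds for $k=0$. Suppose it holds for $k$. The new terms are nonnegative, and Lemma C.2 gives an optimal point at which they all vanish. Hence $\mathrm{LP}(I_{k+1})=\mathrm{LP}(I)$ and

$$
S_v^{k+1}\subseteq\{a\in S^k_v:\gamma^k_v(a)=0\}. \tag{C.3}
$$

Let $a\in S^{k+1}_v$. By (C.3), some point of $P^*(I_k)$ fixes $v$ to $a$. This point is supported in the sets $S_u^k$, on which all the new terms are finite. It is therefore feasible for $I_{k+1}$, and $\gamma^{k+1}_v(a)<\infty$. This proves (C.2).

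The supports decrease, so for some $k$ we have $S^{k+1}_v=S^k_v$ for all $v$. By (C.3), each $\gamma_v^j$ with $j\le k$ vanishes on $S_v^k$.

Let $I'$ be the instance of $\Gamma$ with the terms of $I$ and the lists $S^k_v$. For each $v$ and $a\in S_v^k$, some point of $P^*(I_k)$ fixes $v$ to $a$. The added terms vanish at this point, so it gives a point of $P(I')$ with cost $\mathrm{LP}(I)$. Thus $\mathrm{LP}(I')=\mathrm{LP}(I)$, and every candidate of $I'$ has $\Delta^+=0$.

By Corollary A.6 and Lemma B.1, $I'$ is tight. Hence $\mathrm{OPT}(I)\le\mathrm{OPT}(I')=\mathrm{LP}(I)$. ∎

*Proof of Theorem 4.3(a).* By Proposition C.3, SB selects a variable with an infeasible child at every internal node. The internal nodes therefore form a path, and there are at most $h$ of them. The tree has at most $2h+1$ nodes. ∎

### C.3. Binary families

*Proof of Theorem 4.5.* Let $D=\{0,1\}$, let $\Gamma$ be face-tractable, and consider a node with $\mathrm{LP}(I)<\mathrm{OPT}(I)$. By (2.2), the CSP given by the sets $S_v$ and relations $S_C$ is unsatisfiable.

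By Post's classification, a bounded-width set of Boolean relations is preserved by minimum, maximum or majority. In the first case, $v\mapsto\min S_v$ would solve the CSP, and the second case is symmetric. So majority preserves every $S_C$. Each $S_C$ is then defined by clauses with at most two literals.

The resulting 2-CNF formula is unsatisfiable. Hence its implication graph contains paths from some variable $v$ to its negation and back. Each implication is a valid inequality on $P^*(I)$ between the LP values of its literals, because optimal points are supported in $S_v$ and $S_C$. It follows that $x_v(0)=x_v(1)=\frac12$ throughout $P^*(I)$. So $x_v(1)$ is a candidate at every optimum, and both of its gains are positive.

Suppose $\Gamma$ is solution-tractable. If both gains were finite, Lemma C.2 with $U=\{v\}$ would force them to be zero. So this candidate has infinite score, and SB selects a variable with an infeasible child. The bound of Theorem 4.3(a) follows as before.

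For a general face-tractable $\Gamma$, the selected variable has positive score. Either one child is infeasible, or both gains are at least $1/N$ by Lemma B.2. Thus each path contains at most $\lceil Ng\rceil$ nodes with two feasible children. The feasible nodes are covered by at most $2^{\lceil Ng\rceil}$ paths, each containing at most $n$ internal nodes. This gives the stated bound. ∎

## Appendix D. Proofs of Theorems 4.3(b) and 4.4(b)

There are finitely many operations of each arity. So if a set of relations does not have bounded width, some finite subset already does not.

In the setting of Theorem 4.3(b), we may thus choose a finite set $\mathcal J$ of feasible instances such that $\mathcal R=\{\mathrm{Sol}(J):J\in\mathcal J\}$ contains all nonempty subsets of $D$ and does not have bounded width. In the setting of Theorem 4.4(b), Corollary A.6 lets us do the same with every $J$ tight. Let $r$ be the largest number of variables of any $J\in\mathcal J$.

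**The instance.** Take an unsatisfiable CSP on $n$ variables from Theorem A.4. Replace each constraint $\mathrm{Sol}(J)$ by a copy of the terms of $J$ on the same variables, and intersect the lists. Call the result $I$, and let $\beta$ be the sum of $\mathrm{OPT}(J)$ over all copies.

Every feasible assignment of $I$ is suboptimal on some copy. Since costs are integers, $\mathrm{OPT}(I)\ge\beta+1$.

Say that a node *carries* a level-$k$ system of the CSP if the one-variable distributions of that system respect the node's lists. If $k\ge r$, the marginals of the system form an LP point of the node. Its cost is $\beta$, because the system is supported on optimal assignments of each copy. The root carries a level-$\lfloor cn\rfloor$ system, so $\mathrm{LP}(I)\le\beta$ for large $n$.

**The tree bound.** Consider any tree with dual bound greater than $\beta$. We claim that a node carrying a level-$k$ system, with $k\ge r$, has at least $2^{k-r+1}$ leaves below it. We use induction on the height.

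The node has LP value at most $\beta$, so it is not a leaf. Suppose it branches on $x_v(a)$.

- If the event $v=a$ has probability $0$ or $1$, one child carries the same system, and induction applies.
- Otherwise, condition the distributions $\mu_{U\cup\{v\}}$, $|U|\le k-1$, on this event or on its complement. This shows that each child carries a level-$(k-1)$ system. Each child then has at least $2^{k-r}$ leaves, by induction if $k>r$ and trivially if $k=r$.

This proves the claim. For large $n$, every tree with dual bound above $\beta$ therefore has at least $2^{cn/2}$ nodes. Since $\mathrm{OPT}(I)>\beta$, Theorem 4.3(b) follows.

If every $J$ is tight, then any point of $P(I)$ costs at least $\mathrm{LP}(J)=\mathrm{OPT}(J)$ on each copy. Hence $\mathrm{LP}(I)=\beta$, and Theorem 4.4(b) follows. ∎

## Appendix E. Proofs of Theorem 4.6 and Proposition 4.7

*Proof of Theorem 4.6.* Choose $I$ with $\mathrm{LP}(I)<\mathrm{OPT}(I)$. Let $J$ be its tight cover from Corollary A.6, with $q=|\Theta|$. Let $G_M$ be the disjoint union of $I$ and $M$ copies of $J$. Disjoint unions are a standard source of large trees [5, 8]. Here the copies serve to hide the only component that has a gap.

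Fixing all the variables of $I$ closes the whole gap, which proves (a).

For (b), call a component *untouched* at a node if none of its variables has been branched on. Call a node *good* if $I$ is untouched and every copy of $J$ still admits an assignment of cost $\mathrm{OPT}(J)$ within its lists. A good node has the root LP value, so the policy must branch there.

**Outputs at a good node.** By Lemma A.5(a), forgetting $\theta$ maps the MILP-graph of an untouched copy of $J$ onto that of $I$. This map preserves vertex features and edge weights, and it is bijective on each neighborhood. By induction on the layers, every vertex has the same MP-GNN state as its image. The global sums in the readout are shared, so the outputs agree too.

Candidates correspond under the same map. For relative interior optima, this is Corollary A.6. For minimum-norm optima, note that averaging an optimum of $J$ over $\theta$ and lifting it back preserves optimality and does not increase the norm. So the minimum-norm optimum of $J$ is the lift of that of $I$.

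Consequently, if $k$ copies are untouched, each candidate in $I$ is tied with its $kq$ lifts in those copies.

**Counting leaves.** We claim that the expected number of leaves below a good node with $k$ untouched copies is at least $2^k/(k+1)$. This is trivial for $k=0$. For $k\ge1$, we use induction on the total list size.

If the policy branches in a touched copy, one child retains an optimal assignment of that copy. This child is good with the same $k$, and induction applies.

Now condition on the policy branching elsewhere. It selects an untouched copy with probability $kq/(kq+1)\ge k/(k+1)$. In that case Corollary A.6 shows that both children are good, each with $k-1$ untouched copies. The conditional expectation is therefore at least

$$
\frac{k}{k+1}\cdot2\cdot\frac{2^{k-1}}{k}=\frac{2^k}{k+1}.
$$

The root is good with $k=M$, which proves (b). ∎

*Proof of Proposition 4.7.* Since $\Gamma$ is finite, the LP-feasible node graphs of a fixed size form a finite set. Close this set under row and column permutations.

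For each binary column, consider the changes in LP value when its bounds are set to $[0,0]$ and to $[1,1]$. For a candidate, these changes are its gains. Only finitely many pairs of gains occur, so we can assign them integer ranks in the order of Definition 3.1. Give rank zero to all other pairs and to continuous columns.

The resulting rank vector is permutation-equivariant. By [7, Theorem C.4 and Corollary C.6], two graphs with columnwise identical colors in the second-order folklore Weisfeiler–Leman test have equal LP values, both before and after any single bound change. They therefore have equal rank vectors.

On a finite set, these are the only properties of the target used in the approximation argument of [7, Appendix C.4]. That argument gives a 2-FGNN within $1/3$ of the rank vector on the whole set. A candidate with the largest output then has the largest rank, so it is an SB choice. ∎
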